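\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\X}{\mathsf X}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\bx}{\mathbf x}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\epsilon}

\title{The detection boundary of sequential tests\\ is a sequential Rademacher complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which time-varying alternatives an anytime valid test can detect, for a general class of bounded functionals in a symmetric testing problem. Under the null, all the functionals are conditionally centered. Under the alternative, the largest average conditional mean after $n$ steps is at least $m_n$, and the average second moment is at most $v_n\ge m_n$. For regular $v_n$, we show that the boundary for $nm_n$ is, up to constants, a local sequential Rademacher complexity of the class. Above it, a test of power one exists. Below it, a mixture of alternatives satisfies the null exactly, so that no test has a worst-case power larger than its level. Without variance constraint, this complexity is of the order of the minimax regret: sequential testing is then as hard as online learning. We also obtain the minimax expected rejection time up to constants. The results are applied to two-sample testing and to bounded means in normed spaces.
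\end{abstract}

\section{Introduction}
An anytime valid test of level $\alpha\in(0,1)$ is a stopping time $\tau$ of the observations such that $\PP(\tau<\infty)\le\alpha$ under the null. It has power one if $\tau$ is almost surely finite under the alternative. Many nonparametric nulls, such as a zero mean or the equality of two distributions, state that $\E_{t-1}g(X_t)=0$ for all $g$ in a class $\cG$, where $\E_{t-1}$ is the expectation given the past. The standard procedure lets an online learning algorithm predict a witness $g_t$ and bets on $g_t(X_t)$. Durand and Wintenberger \cite{DW} analyse it under time-varying alternatives for which
\begin{equation}\label{eq:intro}
\sup_{g\in\cG}\frac1n\sum_{t=1}^n\E_{t-1}g(X_t)\ge m_n\quad\text{for all large }n,
\end{equation}
where $m_n$ may vanish. Their guarantees require $nm_n$ to exceed the regret of the algorithm.

This requirement could be an artefact of the method. A test has only one decision to make, it may wait as long as it wishes, and the signal in \eqref{eq:intro} is present at all large times. For i.i.d.\ data, testing is indeed easier than online learning: the Kolmogorov--Smirnov class gives tests of power one \cite{DR}, although its minimax regret is linear. We prove that under \eqref{eq:intro} the requirement is necessary, for every test and every class satisfying a symmetry and a nondegeneracy assumption. We also identify the quantity which replaces the regret when the second moments are constrained.

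\subsection{Related works}
The reduction of sequential testing to online learning was developed in \cite{SR}, where vanishing average regret is shown to give consistency for time-varying two-sample problems. Other power results beyond i.i.d.\ data are in \cite{PR,Chugg,CLZ}, and \cite{Zhao} treats convex nulls through approachability. These results give sufficient conditions. The closest work is \cite{DW}, from which we take the hypotheses. Its lower bounds are proved for two particular test supermartingales with real observations. They do not cover other tests and do not depend on $\cG$.

For i.i.d.\ data, the existence of tests of power one is studied in \cite{RR} and characterized in \cite{Ram}. For abstract hypotheses, \cite{LRR} characterizes testability by the distance between closed convex hulls, extending a theorem of Kraft and Le Cam. Our lower bound uses the elementary half of this principle.

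Sequential Rademacher complexities are due to \cite{RSTa,RSTb}, where they are related to regret and to uniform laws of large numbers for martingales. An equivalence between online learning and adversarial sampling is proved in \cite{Alon}. For martingales indexed by a class, \cite{RS} gives tail bounds with the supremum inside the variance, and bounds with individual variances under entropy conditions. Our deviation inequality needs no entropy condition and loses no logarithm. It plays the role that Talagrand's inequality \cite{Tal} and local Rademacher complexities \cite{BBM} play for independent data.

\subsection{Deriving the detection boundary}
A martingale is a mixture of its own paths, and each path can be seen as a deterministic alternative. This suggests that a drift cannot be detected if it is of the size of a martingale. Two difficulties have to be overcome to get a theorem.

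First, a Rademacher complexity is an expectation at one time, while \eqref{eq:intro} is an almost sure constraint at all large times. A martingale which is large on average may be small infinitely often, and a sequential test can wait for these times. In dimension one, this makes the suggested statement false (Section~\ref{sec:discussion}). We therefore build the drift in two phases. The first is partly hidden by noise. The second is coupled with the hidden part, in such a way that the total drift is surely large while the observer sees only fair signs.

Second, the variance constraint bears on conditional moments which the test cannot see, and the null contains no such constraint. We have to compare conditional and empirical second moments uniformly over $\cG$. For independent data, this is done with the contraction principle. Its sequential version in \cite{RSTb} loses logarithms, and we use an entropy argument instead.

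The results are stated in Section~\ref{sec:main}, the main ones being Theorems~\ref{thm:boundary} and~\ref{thm:time}. Section~\ref{sec:applications} contains the applications. The longer proofs are given in the appendix.

\section{Hypothesis testing for a class of functionals}\label{sec:main}
Let $(X_t)_{t\ge1}$ be adapted to a filtration $(\cF_t)_{t\ge0}$ and valued in a standard Borel space $\X$. Let $\cG=-\cG$ be a countable class of measurable functions from $\X$ to $[-1,1]$. In sums and expectations, a point $x\in\X$ stands for the vector $(g(x))_{g\in\cG}$. By a \emph{vector} we mean a bounded odd function $z$ on $\cG$, and we set $\|z\|=\sup_{g}z(g)$. The null hypothesis is
\[
\cH_0:\quad \E_{t-1}g(X_t)=0\ \text{ a.s., for all }t\ge1\text{ and }g\in\cG .
\]
Two notions of second moment appear in \cite{DW}. To treat them together, we fix one of the two classes
\[
\cV=\{g^2:g\in\cG\}\quad\text{(weak variance)},\qquad
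\cV=\{x\mapsto\|x\|^2\}\quad\text{(strong variance)},
\]
and define
\[
S_n=\sum_{t=1}^nX_t,\qquad A_n=\sum_{t=1}^n\E_{t-1}X_t,\qquad
\hat V_n=\sup_{h\in\cV}\sum_{t=1}^nh(X_t),\qquad
V_n=\sup_{h\in\cV}\sum_{t=1}^n\E_{t-1}h(X_t).
\]
Given sequences $m_n\ge0$ and $v_n\in(0,1]$, the alternative is
\[
\cH(m,v):\quad\varrho:=\sum_{n\ge1}\PP\big(\|A_n\|<nm_n\text{ or }V_n>nv_n\big)<\infty .
\]
For $v_n=1$, this is the first-order alternative $\cH_1$ of \cite{DW}. The weak variance gives their alternative $\cH_2$ for functionals, and the strong variance gives their alternatives $\cH_{2,p}$ for bounded means.

We call $\cH(m,v)$ \emph{detectable} if, for all $\alpha\in(0,1)$, some test of level $\alpha$ has power one under it. We call it \emph{undetectable} if, for all $\alpha$ and all tests $\tau$ of level $\alpha$, it contains a law $Q$ with $Q(\tau<\infty)\le\alpha$. Our tests work for any filtration, and our lower bounds use the filtration of the observations.

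\begin{assumption}\label{ass:sym}
There is $o\in\X$ with $g(o)=0$ for all $g\in\cG$. For every $x\in\X$, there is $\bar x\in\X$ with $g(\bar x)=-g(x)$ for all $g\in\cG$. There are $e_1,e_2\in\X$ and $\kappa\in(0,1]$ such that $\|p_1e_1+p_2e_2\|\ge\kappa(|p_1|+|p_2|)$ for all real $p_1,p_2$.
\end{assumption}

This assumption is in force throughout. For means, take $\bar x=-x$. For two samples, $\bar x$ exchanges the two members of a pair. The last condition holds for some $\kappa$ as soon as $\cG$ contains two linearly independent functions. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

\subsection{Definition of the local complexity}
Let $\eps_1,\dots,\eps_n$ be independent uniform signs. A \emph{tree} $\bx$ of depth $n$ is a sequence of labels $x_t=x_t(\eps_1,\dots,\eps_{t-1})\in\X$, $t\le n$. For $w>0$, let
\begin{equation}\label{eq:rad}
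\sigma^2(\bx)=\max_\eps\,\sup_{h\in\cV}\sum_{t=1}^nh(x_t),\qquad
\Rad(n,w)=\sup_{\bx}\ \frac{w}{w\vee\sigma^2(\bx)}\ \E\Big\|\sum_{t=1}^n\eps_tx_t\Big\| .
\end{equation}
The ratio in \eqref{eq:rad} is the probability with which each label can be played if the variance budget is $w$. Since $\sigma^2(\bx)\le n$, the number $\Rad_n:=\Rad(n,n)$ is the usual unnormalized sequential Rademacher complexity.

\begin{lemma}\label{lem:basic}
The function $\Rad$ is nondecreasing in both arguments. It satisfies $\Rad(kn,\lambda w)\le k\lambda\Rad(n,w)$ for integers $k\ge1$ and reals $\lambda\ge1$, and $\Rad(n,w)\ge\kappa\sqrt w/2$ for $1\le w\le n$.
\end{lemma}
\begin{proof}
The dependence on $w$ is read on \eqref{eq:rad}. A tree can be extended with labels $o$, or cut into $k$ successive pieces, without increasing $\sigma^2$. For the last bound, play $e_1$ during $\lfloor w\rfloor$ steps and use Khinchin's inequality $\E|\sum_{t\le J}\eps_t|\ge\sqrt{J/2}$.
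\end{proof}

We write $w_n=nv_n$ and $r_n=\Rad(n,w_n)\wedge w_n$, and use the following regularity condition.

\begin{assumption}\label{ass:reg}
The sequence $(v_n)$ is nonincreasing, and $(w_n)$ is nondecreasing and unbounded. There is $L\ge1$ such that $r_{n'}\le Lr_n$ whenever $n\le n'$, $w_n\ge1$ and $w_{n'}\le3w_n$.
\end{assumption}

By Lemma~\ref{lem:basic}, this holds for every class when $v_n=vn^{-2b}$ with $0\le b<1/2$, with $L=3\lceil3^{1/(1-2b)}\rceil$.

\subsection{Lower bound for all tests}\label{sec:lower}
Our first result shows that a drift of order $r_n$ can be maintained forever without leaving any trace in the observations.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $C_0\ge1$ such that, under Assumption~\ref{ass:reg}, one can find laws $Q_\omega$ of $(X_t)_{t\ge1}$, indexed by a random parameter $\omega$, with the following properties.
\begin{enumerate}
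\item The mixture $\E_\omega Q_\omega$ satisfies $\cH_0$.
\item Under each $Q_\omega$, almost surely, $V_n\le w_n$ for all $n$, and $\|A_n\|\ge c\kappa L^{-2}r_n$ for all $n$ such that $w_n\ge C_0$.
\end{enumerate}
In particular, every test of level $\alpha$ satisfies $Q_\omega(\tau<\infty)\le\alpha$ for some $\omega$.
\end{theorem}

\subsection{General power guarantees}\label{sec:power}
The matching upper bounds rest on a deviation inequality in which either of the two variances may be the one that is known to be small. We set $C_1=10^6$ and have not tried to optimize this value.

\begin{theorem}\label{thm:dev}
Let $a,w>0$ satisfy $C_1\Rad(n,w)\le a\le w$. For any adapted process, with probability at least $1-12\exp(-a^2/(C_1w))$, we have for all $t\le n$
\[
V_t\wedge\hat V_t\le w\quad\Longrightarrow\quad\|S_t-A_t\|<a\ \text{ and }\ V_t\vee\hat V_t\le2w .
\]
\end{theorem}

It gives a test which does not depend on $(m_n)$ or $(v_n)$. For integers $1\le i\le j$, let
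\[
a_{ij}=C_1\Big(\Rad(2^j,2^i)+\sqrt{2^i\log(20j^3/\alpha)}\Big),
\]
keep only the pairs $(i,j)$ with $a_{ij}\le2^i$, and define
\begin{equation}\label{eq:test}
\tau_\alpha=\inf\big\{n:\ n\le2^j,\ \hat V_n\le2^i\text{ and }\|S_n\|\ge a_{ij}\text{ for one of these pairs}\big\}.
\end{equation}

\begin{corollary}\label{cor:adaptive}
The test \eqref{eq:test} has level $\alpha$. Assume that $\cH(m,v)$ holds and that, for all $n\ge n_*$,
\[
m_n\le v_n\quad\text{and}\quad nm_n\ge C\Big(\Rad(n,nv_n)+\sqrt{nv_n\log(\log(16n)/\alpha)}\Big).
\]
Then $\tau_\alpha<\infty$ a.s.\ and $\E\tau_\alpha\le n_*+\varrho+12\sum_{n\ge n_*}\exp(-nm_n^2/(4C_1v_n))$.
\end{corollary}
\begin{proof}
Under $\cH_0$ we have $A_t=0$, so that Theorem~\ref{thm:dev} bounds the level by $\sum_j12j\alpha/(20j^3)\le\alpha$. Let $n\ge n_*$. The assumption implies $w_n\ge1$. Take $2w_n\le2^i<4w_n$ and $2n\le2^j<4n$. By Lemma~\ref{lem:basic}, $a_{ij}\le nm_n/2\le2^i$ if $C$ is large enough. Theorem~\ref{thm:dev} with $a=nm_n/2$ and $w=w_n$ then gives
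\[
\PP(\tau_\alpha>n,\ \|A_n\|\ge nm_n,\ V_n\le w_n)\le12\exp(-nm_n^2/(4C_1v_n)).
\]
The right-hand side tends to zero, and summing over $n$ bounds the expectation.
\end{proof}

\subsection{Detection boundary and optimal rejection time}\label{sec:boundary}
The iterated logarithm is not needed when the test may depend on $(m_n)$ and $(v_n)$. The two bounds then meet.

\begin{theorem}\label{thm:boundary}
Under Assumption~\ref{ass:reg}, we have the following.
\begin{enumerate}
\item If $\displaystyle\limsup_{n\to\infty}\frac{n(m_n\wedge v_n)}{\Rad(n,nv_n)}>\frac C\kappa$, then $\cH(m,v)$ is detectable.
\item If $nm_n\le c\kappa L^{-2}\big(\Rad(n,nv_n)\wedge nv_n\big)$ for all large $n$, then $\cH(m,v)$ is undetectable.
\end{enumerate}
Consequently, if $m_n=O(v_n)$ or $\Rad(n,nv_n)=o(nv_n)$, then
\[
\cH(\delta m,v)\text{ is detectable for all }\delta>0
\quad\Longleftrightarrow\quad
\limsup_{n\to\infty}\frac{nm_n}{\Rad(n,nv_n)}=\infty .
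\]
\end{theorem}

We now take constant sequences $m_n=m$ and $v_n=v$, the observations being still allowed to vary in distribution. Let $T(m,v,\alpha)=\inf_\tau\sup_Q\E_Q\tau$, where $\tau$ ranges over all tests of level $\alpha$ and $Q$ over the laws in $\cH(m,v)$ with $\varrho\le C_0/v$. Let also
\[
N(m,v)=\sup\{n\ge1:\Rad(n,nv)>nm\},\qquad\sup\emptyset=0 .
\]

\begin{theorem}\label{thm:time}
There are $c,C>0$, depending only on $\kappa$, such that for all $v\in(0,1]$, $0<m\le cv$ and $\alpha\le1/2$,
\[
c\Big(N(Cm,v)+\frac{v\log(1/\alpha)}{m^2}\Big)\le T(m,v,\alpha)\le C\Big(N(cm,v)+\frac{v\log(1/\alpha)}{m^2}\Big).
\]
\end{theorem}

The second term is Wald's cost of testing one known functional. The first one is the cost of the class, and does not depend on $\alpha$.

\subsection{Discussion on the assumptions}\label{sec:discussion}
Two independent functionals are needed. Take $\X=[-1,1]$, $\cG=\{\pm\mathrm{id}\}$, $v_n=1$ and $m_n=\delta/\sqrt n$. Under the alternative, $A_n$ eventually keeps its sign, and summation by parts gives $|\sum_{t\le n}X_t/\sqrt t|\ge(\delta/2-o(1))\log n$ a.s. Under the null, Azuma's maximal inequality shows that this sum stays below $C_\alpha(1+\log n)^{3/4}$ with probability $1-\alpha$. Hence every $\delta>0$ is detectable, although $\Rad_n\asymp\sqrt n$.

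The condition $m_n=O(v_n)$ is no restriction if $v_n=1$, or if the functionals take values in $\{-1,0,1\}$, since $\|A_n\|\le V_n$ in the latter case. If $\cG$ spans a space of finite dimension, then $\Rad(n,w)\le C_\cG\sqrt w$, so that the condition is not needed and the constant $L$ always exists.

For the weak variance, the upper bound does not follow from \cite{DW}, even for $nm_n$ above the regret. The proof given there for functionals bounds $\sum_t\E_{t-1}g_t(X_t)^2$ by $V_n$. This is valid for the strong variance, but it can fail for the weak one when $g_t$ varies with $t$.

\section{Applications}\label{sec:applications}
\subsection{Testing and online learning}
Consider the game in which a learner plays $g_t$ in the convex hull of $\cG$, observes $x_t$, and has regret $\|\sum_{t\le n}x_t\|-\sum_{t\le n}g_t(x_t)$. Its minimax value is at least $\Rad_n$ by symmetry, and at most $2\Rad_n$ under the minimax conditions of \cite{RSTa}. For $v_n=1$, Theorem~\ref{thm:boundary} thus identifies the detection boundary with the average minimax regret. The term $N(m,1)$ in Theorem~\ref{thm:time} is the number of rounds needed to learn with an average regret of order $m$. The Hoeffding procedure of \cite{DW} requires $nm_n$ to dominate its stochastic regret and $\sqrt{n\log n}$. When this regret is $O(\Rad_n+\sqrt{n\log n})$, its rate is therefore optimal among all tests, up to the additive term $\sqrt{n\log n}$.

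\begin{corollary}\label{cor:learn}
The alternatives $\cH(m,1)$ are detectable for all constants $m>0$ if and only if $\Rad_n=o(n)$. Otherwise, $\cH(m,1)$ is undetectable for some constant $m>0$.
\end{corollary}
\begin{proof}
The sequence $(\Rad_n)$ is subadditive, so that $\Rad_n/n$ converges. Apply the first assertion of Theorem~\ref{thm:boundary} if the limit is zero, and the second one if it is positive.
\end{proof}

By \cite{RSTb}, $\Rad_n=o(n)$ holds exactly when the sequential fat-shattering dimension of $\cG$ is finite at every scale.

\subsection{Two-sample testing}
We observe pairs $(Y_t,Z_t)$ and test whether the two conditional marginals agree at all times, using functionals $g(y,z)=f(y)-f(z)$.

For the Kolmogorov--Smirnov distance on $[0,1]$, take $f=\pm\mathbf 1_{[0,u]}$ with $u$ rational. Consider the tree $x_t=(y_t,1)$, where $y_t$ bisects the current interval and the right half is kept if $\eps_t=1$. A threshold inside the last interval shows that $\Rad_n\ge n/2$. By Corollary~\ref{cor:learn}, there is $m>0$ such that no test has nontrivial worst-case power, even though the two averaged distribution functions stay at distance at least $m$ at all large times.

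For the Wasserstein distance on $[0,1]^d$ with $d\ge3$, let $f$ range over a countable symmetric dense set of $1$-Lipschitz functions for the sup norm. Then $\Rad_n\asymp n^{1-1/d}$, with constants depending on $d$. The upper bound is the entropy integral of \cite{RSTb}, the uniform entropy being $O(\delta^{-d})$. The lower bound follows by playing $2n$ distinct points of a grid with mesh of order $n^{-1/d}$. Hence the boundary is $m_n\asymp n^{-1/d}$, and for small $m$,
\[
T(m,1,\alpha)\asymp m^{-d}+m^{-2}\log(1/\alpha).
\]
For i.i.d.\ samples and large $d$, $m^{-2d/3}$ observations suffice up to logarithms \cite{DoBa}. Time variation thus has a polynomial cost.

\subsection{Bounded mean testing}
Let $\X$ be the unit ball of a separable Banach space of dimension at least two, and let $\cG$ be a countable symmetric norming set. An Auerbach basis of a plane gives $\kappa=1/2$. By \cite{Pisier}, $\Rad_n=o(n)$ if and only if the space is super-reflexive. These are therefore exactly the spaces in which an average mean that stays away from zero can always be detected.

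Take next $\X=[-1,1]^d$, $d\ge2$, with the sup norm and the strong variance, which gives the alternative $\cH_{2,\infty}$ of \cite{DW}. The sub-Gaussian maximal inequality gives $\Rad(n,w)\le\sqrt{2w\log(2d)}$. Playing $\lfloor w\rfloor$ random vertices gives $\Rad(n,w)\ge c(\sqrt{w\log d}\wedge w)$ for $1\le w\le n$. So $L$ is an absolute constant, and the boundary is $m_n\asymp\sqrt{v_n\log(d)/n}$ with absolute constants. The Online Newton Step guarantee of \cite{DW} needs at least $\sqrt{v_nd\log(n)/n}$.

Finally, \cite{DW} asks about the power of the two steps strategy when the mean vanishes faster than $n^{-1/2}$. On the Euclidean unit ball, this strategy has wealth $\prod_t(1+\gamma_t\eta_t^\top X_t)$, where $\eta_{t+1}$ is the projection of $\eta_t+2X_t/\sqrt t$ on the ball. It has no guarantee over the whole alternative.

\begin{proposition}
Let $d\ge2$ and $1/2<a<1$. There is a deterministic sequence with $\|A_n\|_2\sim n^{1-a}/(1-a)$ and $\sum_t\|X_t\|_2^2<\infty$ on which the two steps wealth is constant, whatever the bets $\gamma_t$. The test \eqref{eq:test} rejects on this sequence.
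\end{proposition}
\begin{proof}
Work in a plane containing $\eta_1$. Let $X_t=t^{-a}u_t$, where $u_t$ is the unit vector at angle $\pi/2$ from $\eta_t$, with $u_1$ arbitrary if $\eta_1=0$. Then $\eta_t^\top X_t=0$, and $\|\eta_t\|_2=1$ for $t\ge2$. The angle between $\eta_t$ and $\eta_{t+1}$ is then at most $2t^{-a-1/2}$, which is summable. Hence $u_t$ converges, which gives the behaviour of $A_n$. Since $\Rad(n,w)\le\sqrt w$ for the strong variance, Corollary~\ref{cor:adaptive} applies with $m_n=v_n=n^{-a}$.
\end{proof}

\section{Conclusion}
In symmetric problems with time-varying alternatives, one complexity determines both the existence of a test of power one and the best expected rejection time. The regret term in the power guarantees of betting procedures thus reflects the difficulty of the problem itself. Our results hold up to constants. They leave open the lower bound without symmetry, and the regime $m_n\gg v_n$ for classes such that $\Rad(n,nv_n)$ is not $o(nv_n)$. Our tests also require suprema over $\cG$, and we have not studied their computational cost.

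\appendix
\section{Proofs of Section~\ref{sec:main}}
\subsection{Preliminary results}
Let $\kl(b)$ be the Kullback--Leibler divergence of a sign with mean $b$ from a uniform sign. Such a sign has entropy $\log2-\kl(b)$, and $b^2/2\le\kl(b)\le b^2$.

A \emph{random tree} is a random sequence $(x_t,\eps_t)_{t\le n}$ in which $\eps_t$ is a uniform sign independent of $(x_1,\eps_1,\dots,\eps_{t-1},x_t)$. It has \emph{budget} $u$ if $\sup_h\sum_th(x_t)\le u$ a.s. Its law is then a mixture of laws of trees with $\sigma^2\le u$. Indeed, draw each $x_t$ from its conditional law using an independent uniform variable, and condition on these variables. The budget holds on all paths because each one has probability $2^{-n}$. Upper bounds on expectations and probabilities therefore pass from trees to random trees.

For $\cU\in\{\cG,\cV,-\cV\}$, set
\[
K_\cU(n,u)=\sup_{\sigma^2(\bx)\le u}\E\sup_{f\in\cU}\sum_{t=1}^n\eps_tf(x_t).
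\]
We have $K_\cG(n,u)\le\Rad(n,u)$. Every $f$ in these three classes vanishes at $o$ and satisfies $f^2\le h$ for some $h\in\cV$. The first lemma uses the transportation method of \cite{Marton}.

\begin{lemma}\label{lem:upper}
If $\sigma^2(\bx)\le u$ and $y\ge0$, then
$\PP\big(\sup_{f\in\cU}\sum_t\eps_tf(x_t)\ge2K_\cU(n,u)+y\big)\le\exp(-y^2/(2u))$.
\end{lemma}
\begin{proof}
Let $B$ be the event, which we may assume nonempty. Let $Q=\PP(\cdot\mid B)$ and $b_t=\E_Q[\eps_t\mid\eps_{<t}]$. The chain rule gives $\E_Q\sum_tb_t^2\le2\log(1/\PP(B))$. Given $\eps\sim Q$, draw independent signs $\eps_t'$ with means $b_t$. By Jensen's inequality,
\[
\E_Q\sup_f\sum_t(\eps_t-b_t)f(x_t)\le\E\sup_f\sum_t(\eps_t-\eps'_t)f(x_t).
\]
Given $(\eps_{<t},\eps'_{<t})$, the signs $\eps_t$ and $\eps_t'$ are i.i.d., so that $\eps_t$ is uniform on the event that they differ. When they agree, replace $x_t$ by $o$ and $\eps_t$ by a fresh uniform sign. This gives a random tree with budget $u$, so the right-hand side is at most $2K_\cU(n,u)$. Moreover $\sup_f\sum_tb_tf(x_t)\le(u\sum_tb_t^2)^{1/2}$. As $Q(B)=1$, we obtain $y\le(2u\log(1/\PP(B)))^{1/2}$.
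\end{proof}

The second lemma replaces the contraction principle.

\begin{lemma}\label{lem:squares}
We have $K_{-\cV}(n,u)=K_\cV(n,u)\le4\sqrt{u\,\Rad(n,u)}$.
\end{lemma}
\begin{proof}
The equality follows by changing $\eps$ into $-\eps$. For the strong variance, $K_\cV=0$. For the weak variance, fix a tree with $\sigma^2\le u$ and any choice $G=G(\eps)\in\cG$, and write $G_t=G(x_t)$. We have to bound $\E\sum_t\eps_tG_t^2$.

Define signs $\eta_t$ recursively. Let $\mathcal K_t=\sigma(\eps_{<t},\eta_{<t})$ and $\bar G_t=\E[G_t\mid\mathcal K_t]$. Given the whole of $\eps$ and $\eta_{<t}$, draw $\eta_t$ with mean $(G_t-\bar G_t)/2$. Then $\E[\eta_t\mid\mathcal K_t]=0$, so that $(x_t,\eta_t)$ is a random tree with budget $u$. With $D=\sum_t\E(G_t-\bar G_t)^2$, this gives
\[
D/2=\E\sum_t\eta_tG_t\le\Rad(n,u).
\]
Let $b_t=\E[\eps_t\mid\mathcal K_t]$. Revealing first $\eps$ and then the $\eta_t$ shows that the entropy of $(\eps,\eta)$ is at least $2n\log2-D/4$. Revealing the pairs $(\eps_t,\eta_t)$ in order shows that it is at most $2n\log2-\frac12\sum_t\E b_t^2$. Hence $\sum_t\E b_t^2\le D/2$. Since $|\bar G_t|\le1$ and $\sum_t\E\bar G_t^2\le\sum_t\E G_t^2\le u$, the Cauchy--Schwarz inequality yields
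\[
\E\sum_t\eps_tG_t^2=\E\sum_t\eps_t(G_t-\bar G_t)(G_t+\bar G_t)+\E\sum_tb_t\bar G_t^2
\le2\sqrt{uD}+\sqrt{uD/2}\le4\sqrt{u\,\Rad(n,u)}.\qedhere
\]
\end{proof}

The third lemma rearranges a tree which is large on average into one with a Gaussian lower tail.

\begin{lemma}\label{lem:lowertail}
Let $0<R<\Rad(n,w)$. There are $p\in(0,1]$ and a tree $\bx$ of depth $n$ with $p\sigma^2(\bx)\le w$ such that $Z=p\sum_t\eps_tx_t$ satisfies $\PP(\|Z\|\le R/2)\le\exp(-R^2/(32w))$.
\end{lemma}
\begin{proof}
Let $\eta$ be a sequence of independent uniform signs. Choose a tree $\mathbf y$ and $G=G(\eta)\in\cG$ such that $p\,\E\sum_t\eta_tG(y_t(\eta_{<t}))\ge R$, where $p=w/(w\vee\sigma^2(\mathbf y))$. Call $(x_1,\dots,x_t)$ admissible if it is the beginning of the sequence of labels along a path of $\mathbf y$. Let $\lambda=R/(8w)$. On histories $\mathsf h=(x_1,\eps_1,\dots)$ with admissible labels and arbitrary signs, define $U_n=\|p\sum_t\eps_tx_t\|$ and, backwards,
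\[
\exp(-\lambda U_{t-1}(\mathsf h))=\min_x\ \frac12\sum_{\eps=\pm1}\exp(-\lambda U_t(\mathsf h,x,\eps)),
\]
where $x$ ranges over the finitely many admissible continuations. The minimizers form a tree $\bx$ with $\sigma^2(\bx)\le\sigma^2(\mathbf y)$ and $\E\exp(-\lambda\|Z\|)=\exp(-\lambda U_0)$. By Markov's inequality, it is enough to show that $U_0\ge R-2\lambda w$.

By the Gibbs variational formula, for each $\mathsf h$ and each admissible $x$ there is $b=b(\mathsf h,x)\in[-1,1]$ such that
\begin{equation}\label{eq:gibbs}
\sum_{\eps=\pm1}\frac{1+b\eps}2\,U_t(\mathsf h,x,\eps)+\frac{\kl(b)}\lambda\le U_{t-1}(\mathsf h).
\end{equation}
Build a random history as follows. At time $t$, use the label $y_t=y_t(\eta_{<t})$, and let $b_t$ be the corresponding value of $b$. With independent uniform variables $\xi_t\in[0,1]$, use the sign $\tilde\eps_t=\mathrm{sign}(b_t)$ if $\xi_t<|b_t|$, and $\tilde\eps_t=\eta_t$ otherwise. Given $(\eta_{<t},\xi_{<t})$, this sign has mean $b_t$. Let $B^2=\E\sum_tb_t^2$. Summing \eqref{eq:gibbs}, we get
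\[
U_0\ge p\,\E\sum_t\tilde\eps_tG(y_t)+\frac{B^2}{2\lambda}.
\]
Both $b_t$ and $G(y_t)$ are functions of $(\eta,\xi_{<t})$, of which $\xi_t$ is independent. The first term is thus at least $R-2p\,\E\sum_t|b_t||G(y_t)|\ge R-2\sqrt wB$, because $p^2\sigma^2(\mathbf y)\le w$. Minimizing over $B$ gives $U_0\ge R-2\lambda w$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}
We first construct one block of observations, starting from a drift $s$ with witness $g_0$. Moving in the kernel of $g_0$ imitates the orthogonal move of Euclidean balancing games \cite{Spencer,ABRT}. In the lemma, $A_t$ and $V_t$ are computed within the block.

\begin{lemma}\label{lem:block}
There are absolute constants $c_0>0$ and $w_*$ with the following property. Let $L\ge1$, $w_*\le w\le N$ and $0<r\le c_0\kappa L^{-1}(\Rad(N,w)\wedge w)$. Let $s$ be a vector and $g_0\in\cG$. There are finitely many finitely supported laws $Q_\omega$ on $\X^N$, a mixture of which satisfies $\cH_0$, such that under each of them, almost surely,
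\[
V_N\le w,\qquad\|s+A_N\|\ge r,\qquad\min_{t\le N}A_t(g_0)\ge-r/(4L).
\]
\end{lemma}
\begin{proof}
Choose $p_1,p_2$ with $|p_1|+|p_2|=1$ such that $e=p_1e_1+p_2e_2$ satisfies $e(g_0)=0$. Then $\|e\|\ge\kappa$. Let $\pi^+$ put mass $|p_i|$ on $e_i$ if $p_i\ge0$ and on $\bar e_i$ otherwise, and let $\pi^-$ make the opposite choices. These laws have means $\pm e$ and disjoint supports. Set $J=\lfloor w/4\rfloor$, $N'=\lfloor N/2\rfloor$ and $\beta=r/(\kappa\sqrt w)$. The block consists of a first phase of $2J$ steps and a second phase of $N'$ steps. The remaining observations equal $o$.

\medskip\noindent\emph{First phase.} Let $\eta_1,\dots,\eta_{2J}$ be independent uniform signs. Let $\zeta_t=\eta_t$ with probability $3/4$ and $\zeta_t=-\eta_t$ otherwise, independently, and draw $X_t$ from $\pi^{\zeta_t}$. For fixed $\eta$, the total drift of this phase is $H=\frac12\sum_t\eta_te$. We claim that, for an absolute constant $c_1\in(0,1)$, all $\zeta$ and all vectors $z$,
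\begin{equation}\label{eq:H}
\PP(\|H-z\|<r\mid\zeta)\le1-\delta,\qquad\delta:=c_1\exp(-\beta^2/c_1).
\end{equation}
Given $\zeta$, pick $J$ indices on which $\zeta$ is constant and condition on the other $\eta_t$. Then $H=z_0\pm Ke$, where $z_0$ is fixed and $K$ is binomial with parameters $(J,1/4)$. Let $y=r/\kappa$, so that $y\le c_0w\le J/8$ for small $c_0$. An open ball of radius $r$ cannot contain both a value of $H$ with $K\ge J/4+y$ and a value with $K\le J/4-y$. By Stirling's formula, $\PP(K=k)\ge cJ^{-1/2}\exp(-C(k-J/4)^2/J)$ for $0\le k\le J$. For $w_*$ large, we can sum over the first $\lfloor\sqrt J\rfloor$ integers of either tail. Each tail thus has probability at least $\delta$, which proves \eqref{eq:H}.

\medskip\noindent\emph{Second phase.} Let $\eps_1,\dots,\eps_{N'}$ be independent uniform signs. The $t$-th observation of this phase is drawn from $\pi_t^{\eps_t}$, where the laws $\pi_t^\pm$ depend on $\eps_{<t}$ and have opposite means $\pm z_t$. Write $Y_t=\sum_{i\le t}\eps_iz_i$ and $Y=Y_{N'}$. We choose these laws so that
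\begin{equation}\label{eq:Y}
\sup_{h\in\cV}\sum_t\int h\,d\pi_t^{\eps_t}\le\frac w2,\qquad
\min_tY_t(g_0)\ge-\frac r{4L},\qquad
\sup_z\PP(\|Y-z\|<r)\le\delta .
\end{equation}

If $\beta\le c_1/20$, take $\pi_t^\pm=\pi^\pm$ for $t\le J$ and the Dirac mass at $o$ afterwards. The first two conditions are clear. An open ball of radius $r$ contains at most $r/\kappa+1$ values of $Y$, each of probability at most $J^{-1/2}\le3w^{-1/2}$. If $w_*\ge400/c_1^2$, its probability is at most $0.3\,c_1\le\delta$.

If $\beta>c_1/20$, set $R=rL/(8c_0\kappa)$ and $\theta=8r/R=64c_0\kappa/L$. For $c_0$ small, $\theta\le1$ and $R=\beta\sqrt wL/(8c_0)\ge64L$. By Lemma~\ref{lem:basic}, $R\le\Rad(N,w)/8<\Rad(N',w/2)$. Let $p$ and $\bx$ be given by Lemma~\ref{lem:lowertail} for $(N',w/2,R)$, and let $Z_t=p\sum_{i\le t}\eps_ix_i$. Let $\pi_t^+$ put mass $\theta p$ on $x_t$, let $\pi_t^-$ put mass $\theta p$ on $\bar x_t$, and put the remaining mass on $o$. After the first time at which $Z_t(g_0)\le-R/(64L)$, use the Dirac mass at $o$ instead. Thus $Y_t/\theta$ is the process $Z_t$ stopped at this time. The first condition in \eqref{eq:Y} holds since $p\sigma^2(\bx)\le w/2$. The second holds since $Y_t(g_0)\ge-\theta R/(64L)-\theta\ge-r/(4L)$.

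For each $g$, the process $Z_t(g)$ has conditionally symmetric increments whose squares sum to at most $w/2$. The exponential maximal inequality gives $\PP(\max_tZ_t(g)\ge y)\le\exp(-y^2/w)$ for $y>0$. Stopping therefore has probability at most $\exp(-R^2/(2^{12}L^2w))$. If there is no stopping and $\|Y-z\|<r$, then $\|Z_{N'}-z/\theta\|<R/8$. When $\|z/\theta\|\le3R/8$, this forces $\|Z_{N'}\|\le R/2$. Otherwise, it forces $Z_{N'}(g)>R/4$ for a fixed $g$ with $z(g)/\theta>3R/8$. Either event has probability at most $\exp(-R^2/(16w))$. In total,
\[
\PP(\|Y-z\|<r)\le2\exp\Big(-\frac{R^2}{2^{12}L^2w}\Big)=2\exp\Big(-\frac{\beta^2}{2^{18}c_0^2}\Big).
\]
Since $\beta>c_1/20$, this is at most $\delta$ for a small enough absolute constant $c_0$.

\medskip\noindent\emph{Coupling of the two phases.} Call $(\eta,\eps)$ bad if $\|s+H(\eta)+Y(\eps)\|<r$. By the theorem of Hall and Strassen \cite{Strassen}, two laws $P,P'$ on finite sets have a coupling that avoids the bad pairs as soon as $P(U)+P'(U')\le1$ for every nonempty product $U\times U'$ made of bad pairs. Fix $\zeta$. Let $P$ be the law of $\eta$ given $\zeta$, and let $P'$ be the uniform law of $\eps$. Fixing an element of $U'$ and using \eqref{eq:H} gives $P(U)\le1-\delta$. Fixing an element of $U$ and using \eqref{eq:Y} gives $P'(U')\le\delta$. So the coupling exists for every $\zeta$.

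We obtain a law of $(\eta,\zeta,\eps)$ under which $(\eta,\eps)$ is never bad and $(\zeta,\eps)$ is uniform. Write $\eps=\phi(\eta,\zeta)$, where $\phi$ is a random map independent of $(\eta,\zeta)$, each of whose values is drawn from the corresponding conditional law. Let $\omega=(\eta,\phi)$, and let $Q_\omega$ be the law of the observations given $\omega$.

Under the mixture, the signs $(\zeta,\eps)$ are independent and uniform. Each observation is therefore centered given the previous signs and observations, and $\cH_0$ holds. Under $Q_\omega$, the observations of the first phase are independent with means $\eta_te/2$. They determine $\zeta$, because $\pi^+$ and $\pi^-$ have disjoint supports, and hence they determine $\eps$. The conditional laws in the second phase are then $\pi_t^{\eps_t}$. Thus $A_N=H+Y$, which gives $\|s+A_N\|\ge r$. The other two properties follow from $e(g_0)=0$, $2J\le w/2$ and \eqref{eq:Y}.
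\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n_k=\min\{n:w_n\ge2^k\}$, and let $k_0\ge2$ be minimal with $2^{k_0-1}\ge w_*$. Since $w_{n+1}-w_n\le v_n\le1$, we have $2^k\le w_{n_k}<2^k+1$. For $k\ge2$, it follows that $3/2\le w_{n_{k+1}}/w_{n_k}\le3$. As $(v_n)$ is nonincreasing, $N_k=n_{k+1}-n_k$ satisfies $N_k\ge n_{k+1}/3$. Also $N_k\ge2^k-1\ge2^{k-1}\ge w_{n_{k+1}}/5$. By Lemma~\ref{lem:basic},
\[
\Rad(N_k,2^{k-1})\wedge2^{k-1}\ge r_{n_{k+1}}/15 .
\]
Set $\rho_k=c_0\kappa r_{n_{k+1}}/(15L)$. Assumption~\ref{ass:reg} gives $\rho_{k-1}\ge\rho_k/L$.

Let $X_t=o$ for $t\le n_{k_0}$. On $(n_k,n_{k+1}]$, $k\ge k_0$, use Lemma~\ref{lem:block} with $N=N_k$, $w=2^{k-1}$, $r=\rho_k$, $s=A_{n_k}$ and some $g_0$ such that $s(g_0)\ge\|s\|/2$. By induction, finitely many values of $s$ can occur for each $k$. Draw the parameters $\omega_{k,s}$ of all these blocks independently, and let $\omega$ be their collection.

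Under the mixture, given the earlier blocks and their parameters, the law of block $k$ is the mixture of Lemma~\ref{lem:block}. Hence $\cH_0$ holds by the tower property. Under $Q_\omega$, for $n\in(n_k,n_{k+1}]$, we have $V_n\le\sum_{j=k_0}^k2^{j-1}\le2^k\le w_n$. Moreover $\|A_{n_{k+1}}\|\ge\rho_k$ for $k\ge k_0$. For $k>k_0$ and $n\in(n_k,n_{k+1}]$, this gives
\[
\|A_n\|\ge A_n(g_0)\ge\frac{\rho_{k-1}}2-\frac{\rho_k}{4L}\ge\frac{\rho_k}{4L}\ge\frac{c_0\kappa r_n}{60L^2}.
\]
We conclude with $C_0=2^{k_0+1}$. The last claim follows from $\E_\omega Q_\omega(\tau<\infty)\le\alpha$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:power}}
\begin{proof}[Proof of Theorem~\ref{thm:dev}]
We combine the preliminary lemmas with the symmetrization of \cite{GZ}, in the sequential form of \cite{RSTb}. We may assume $a^2\ge C_1w$, since the bound is trivial otherwise. Then $w\ge C_1$.

Let $E$ be the event that the implication fails at some $t\le n$. Replace the observations by $o$ after the first such time. One step before that time, the premise holds by monotonicity, and so does the conclusion. Hence $V_n\vee\hat V_n\le2w+1\le3w$ on $E$. Consider the three pairs
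\[
(\cU,b)\in\{(\cG,a),\ (\cV,w),\ (-\cV,w)\}.
\]
On $E$, either $\|S_n-A_n\|\ge a$ or $|V_n-\hat V_n|>w$. So we can choose, in an $\cF_n$-measurable way, one of the pairs and $f\in\cU$ such that $\sum_t(f(X_t)-\int f\,dP_t)\ge3b/4$, where $P_t$ is the law of $X_t$ given $\cF_{t-1}$.

Given $\cF_n$, draw independent variables $X_t'$ with laws $P_t$. On $E$, the conditional variance of $\sum_tf(X'_t)$ is at most $3w$. By Chebyshev's inequality, $\sum_t(f(X_t)-f(X_t'))\ge b/2$ with conditional probability at least $1-48w/a^2\ge1/2$.

Let $T$ be the first $t\le n$ with $\sup_h\sum_{i\le t}(h(X_i)+h(X_i'))>7w$, and $T=n$ if there is none. Let $\Delta(f)=\sum_{t\le T}(f(X_t)-f(X'_t))$. If $T=n$, then $\Delta(f)$ is the full sum above. If $T<n$ and $E$ holds, then $\hat V_n\le3w$ shows that $\Delta(-h)>w$ for some $h\in\cV$. Therefore
\begin{equation}\label{eq:symm}
\PP(E)\le2\sum_{(\cU,b)}\PP\Big(\sup_{f\in\cU}\Delta(f)\ge b/2\Big).
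\end{equation}

Take fresh uniform signs $\eps_t$. For $t\le T$, let $(y_t,y_t')$ be $(X_t,X'_t)$ if $\eps_t=1$ and $(X_t',X_t)$ otherwise. For $t>T$, let $y_t=y_t'=o$. Given the past, $X_t$ and $X_t'$ are i.i.d.\ and the event $\{t\le T\}$ is known. So $(y_t,\eps_t)$ and $(y_t',-\eps_t)$ are random trees with budget $7w+2\le9w$, and
\[
\Delta(f)=\sum_t\eps_tf(y_t)+\sum_t(-\eps_t)f(y_t').
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:squares}, $K_\cG(n,9w)\le9a/C_1$ and $K_{\pm\cV}(n,9w)\le36w/\sqrt{C_1}$. Thus $2K_\cU(n,9w)\le b/8$ for each pair. Lemma~\ref{lem:upper}, applied to both trees with $y=b/8$, bounds each probability on the right of \eqref{eq:symm} by $2\exp(-b^2/(1152w))$. As $b\ge a$, the theorem follows.
\end{proof}

\subsection{Proofs of Section~\ref{sec:boundary}}
\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
The second assertion follows from Theorem~\ref{thm:lower}, and the final equivalence follows from the two assertions. For the first one, we may replace $m_n$ by $m_n\wedge v_n$, which enlarges the alternative. Since $\Rad(n,w_n)\ge\kappa\sqrt{w_n}/2\to\infty$, we can choose $0=n_0<n_1<\cdots$ such that $a_k=n_km_{n_k}$ and $u_k=w_{n_k}$ satisfy
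\[
a_k\ge C\,\Rad(n_k,u_k),\qquad a_k\ge C\sqrt{u_k}/2,\qquad3n_{k-1}\le a_k\le u_k .
\]
Define the events
\[
B_k=\Big\{\|S_{n_k}-S_{n_{k-1}}\|\ge\frac{a_k}3,\ \sup_{h}\sum_{n_{k-1}<t\le n_k}h(X_t)\le2u_k\Big\},\qquad
H_k=\{\|A_{n_k}\|\ge a_k,\ V_{n_k}\le u_k\}.
\]
We apply Theorem~\ref{thm:dev} to the $k$-th block, conditionally on $\cF_{n_{k-1}}$, with $a=a_k/3$ and $C$ large enough. With $w=2u_k$, it gives $\PP(B_k\mid\cF_{n_{k-1}})\le1/4$ under $\cH_0$. On $H_k$, we have $\|A_{n_k}-A_{n_{k-1}}\|\ge2a_k/3$. With $w=u_k$, the theorem therefore gives $\PP(H_k\setminus B_k\mid\cF_{n_{k-1}})\le1/4$ under any law.

Start from $W_0=1$, and let $W_k=3W_{k-1}$ on $B_k$ and $W_k=W_{k-1}/3$ otherwise. This is a nonnegative supermartingale under $\cH_0$. By Ville's inequality, rejecting at the first $n_k$ with $W_k\ge1/\alpha$ has level $\alpha$. Under $\cH(m,v)$, the events $H_k$ eventually hold by the Borel--Cantelli lemma. By the law of large numbers for bounded martingale differences, the lower frequency of the events $B_k$ is then at least $3/4$. Hence $W_k\to\infty$ almost surely.
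\end{proof}

For the rejection time, we need to know that $\Rad(n,nv)/n$ remains small once it is small.

\begin{lemma}\label{lem:mono}
If $2C_1(\Rad(n,w)+\sqrt w)\le a\le w$, then $\Rad(kn,kw)\le4ka$ for all integers $k\ge1$.
\end{lemma}
\begin{proof}
Otherwise, Lemma~\ref{lem:lowertail} with $R=4ka$ gives $p$ and a tree of depth $kn$ with $p\sigma^2\le kw$ and $\PP(\|Z\|\le2ka)\le\exp(-ka^2/(2w))<1/2$. For each $t\le n$, pick $j$ uniformly among the integers of $(k(t-1),kt]$. With probability $p$, let $X_t$ be $x_j$ if $\eps_j=1$ and $\bar x_j$ if $\eps_j=-1$. With probability $1-p$, let $X_t=o$.

In the filtration where all the signs are known at time $0$, we have $A_n=Z/k$ and $V_n\le w$. By Theorem~\ref{thm:dev}, $\|S_n-Z/k\|<a$ and $\hat V_n\le2w$ with probability at least $3/4$. In the filtration which reveals the signs $k$ at a time, $\cH_0$ holds. By the same theorem with $2w$, the event $\{\hat V_n\le2w,\ \|S_n\|\ge a\}$ has probability at most $1/4$. Hence $\PP(\|Z\|<2ka)\ge1/2$, a contradiction.
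\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{Upper bound.} Let $n_*=N(m/(8C_1),v)+\lceil Cvm^{-2}\log(1/\alpha)\rceil$, which we may assume finite, and
\[
\tau=\inf\{n\ge n_*:\|S_n\|\ge nm/2,\ \hat V_n\le2nv\}.
\]
Let $n'=2^jn_*$ with $j\ge1$. Under $\cH_0$, Theorem~\ref{thm:dev} with $a=n'm/4$ and $w=2n'v$ bounds the probability of rejecting in $[n'/2,n']$ by $12\exp(-n'm^2/(32C_1v))$. The sum over $j$ is at most $\alpha$ for $C$ large. Under the alternative, the same theorem gives, for $n\ge n_*$,
\[
\PP(\tau>n,\ \|A_n\|\ge nm,\ V_n\le nv)\le12\exp(-nm^2/(4C_1v)).
\]
Thus $\E\tau\le n_*+\varrho+48C_1v/m^2$, and $\varrho\le C_0/v\le C_0v/m^2$.

\medskip\noindent\emph{Lower bound.} Fix a test $\tau$ of level $\alpha$, and let $b=m/(\kappa v)\le1$. Consider i.i.d.\ observations with masses $v(1+b)/2$, $v(1-b)/2$ and $1-v$ on $e_1$, $\bar e_1$ and $o$. This law has $\varrho=0$. Its divergence per observation from the null law obtained with $b=0$ is at most $vb^2$. If $\E\tau<\infty$, Wald's identity and Jensen's inequality give $vb^2\,\E\tau\ge\log(1/\alpha)$. This is the second term.

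For the first term, we use the laws $Q_\omega$ of Theorem~\ref{thm:lower} with $v_n=v$ and $L=9$. Choose $K\ge1$, depending only on $\kappa$, such that $r_n\ge Knm$ and $nv\ge C_0$ imply $\|A_n\|\ge4nm$ under these laws. Set $D=2C_1(1+2/\kappa)K$, and assume that $m\le v/D$, which also gives $m\le\kappa v/6$. Let $N$ be any integer with $\Rad(N,Nv)>8DNm$. We may assume $Nv\ge C_0$, since otherwise $N\le C_0v/m^2$ is dominated by the second term.

Let $n\le N$ satisfy $nv\ge C_0$, and suppose that $r_n<Knm$. Then $\Rad(n,nv)<Knm$, because $Km\le v$. By Lemma~\ref{lem:basic}, we can apply Lemma~\ref{lem:mono} with $w=nv$, $a=Dnm$ and $k=\lceil N/n\rceil$. It gives $\Rad(N,Nv)\le8DNm$, which is false. Hence $\|A_n\|\ge4nm$ for all these $n$, under every $Q_\omega$.

Pick $\omega$ with $Q_\omega(\tau\le N)\le\alpha$, and follow $Q_\omega$ up to time $N$. Then choose $g_0$ with $A_N(g_0)\ge\|A_N\|/2$, and define $e$ and $\pi^+$ as in the proof of Lemma~\ref{lem:block}. Continue with independent observations, drawn from $\pi^+$ with probability $v$ and equal to $o$ otherwise. We have $V_n\le nv$ for all $n$. For $n>N$,
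\[
\|A_n\|\ge\max\big(\|A_N\|/2,\ (n-N)\kappa v-\|A_N\|\big)\ge\max\big(2Nm,\ (n-N)\kappa v/3\big)\ge nm .
\]
The resulting law has $\varrho\le C_0/v$ and $\E\tau\ge(1-\alpha)N\ge N/2$. Taking the supremum over $N$ concludes the proof.
\end{proof}
\end{document}
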